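# Almost-everywhere lower bounds for an IPM for nondegenerate $P_*(\kappa)$ LCPs based on subquadratic kernel functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Cho proved an $O((1+2\kappa)(\log n)^2n^{\frac1{p+1}}\log\frac n\varepsilon)$ iteration bound for a large-update interior point method (IPM) for $P_*(\kappa)$ linear complementarity problems (LCPs), based on the kernel function $\psi(t)=\frac{t^{p+1}-1}{p+1}+e^{\frac1t-1}-1$. Let $0<p<1$, let the update parameter satisfy $\theta\ge\frac12$, and let $n$ be large. Suppose that the threshold is $\tau=Tn$, with $T$ above an explicit number $T_*(p,\theta)$. We show that, with its default step size, the method attains this bound on *every* nondegenerate problem and from *almost every* admissible starting point, once $\varepsilon$ is small enough. We also find the leading constant. For $p=0$ the same holds without the factor $(\log n)^2$. The value $T_*$ is sharp: below it, starting points near the central path give $\sqrt n$ in place of $n^{\frac1{p+1}}$ in the bound above.

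*Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Interior point method, kernel function, lower bound, large-update, linear complementarity problem.

## 1. Introduction

We study the linear complementarity problem (LCP)

$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0,\tag{1}$$

for a $P_*(\kappa)$ matrix $M\in R^{n\times n}$ and a vector $q\in R^n$.

IPMs for this class go back to Kojima et al. ([7]). Bai et al. ([2]) introduced eligible kernel functions, and growth terms $t^{p+1}$ with $p\in[0,1]$ were studied for linear optimization in [3]. Kim and Cho ([6]) combined such a term with an exponential barrier. Their estimate (22) gives

$$O\big((1+2\kappa)(1+p\log n)^2\,n^{\frac1{p+1}}\big)\tag{2}$$

inner iterations per update of the barrier parameter. Other kernels give $O((1+2\kappa)\sqrt n\log n)$ ([8]). Recently Ma et al. ([10]) obtained a square-root dependence on $\kappa$ with another algorithm and a higher power of $n$.

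These upper bounds do not tell whether the exponent $\frac1{p+1}$ belongs to the algorithm or only to its analysis. Lower bounds for other IPMs were given by Todd and Ye ([11]), Deza et al. ([5]) and Allamigeon et al. ([1]). All of them use specially constructed problems.

We prove that (2) is the typical cost of the algorithm in [6]. Fix $p\in[0,1)$, the update parameter $\theta$ and $T=\tau/n$, and let $n$ be large. There is an explicit critical value $T_*(p,\theta)$ with the following properties.

- Let $T>T_*$ and $\theta\ge\frac12$, and use the default step size. On every nondegenerate problem and from almost every admissible starting point, all but finitely many updates cost the full order (2). For every $\theta$, this also happens from exact $\mu$-centers with small $\mu$, under an explicit condition on the problem (Theorem 5.4).
- Let $T<T_*$, use the default step size, and start near the central path. Then every update costs $O((1+2\kappa)\sqrt n(\log n)^2)$, on every problem (Theorem 5.1).

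For example, $T_*(0,\frac12)\approx0.13$ and $T_*(\frac12,\frac12)\approx0.34$, so the choice $\tau=n$ is on the slow side in both cases.

The factors $1+2\kappa$ and $(\log n)^2$ come from the default step size, so we also consider arbitrary step sizes in $(0,1]$. For large $T$, nondegenerate problems and suitable starting points near the solution, an update then costs $\Omega(n^{\frac{1-p}{1+p}})$ on average (Theorem 5.2). This is $\Omega(n)$ for $p=0$.

The cause is an instability. Above $T_*$, an update separates the largest products $x_is_i/\mu$ more than the inner iterations bring them together. Eventually one coordinate carries almost the whole proximity measure, much as large grains grow at the expense of small ones in [9].

The closest earlier idea that we know is due to Bruin et al. ([4]). They dropped the term $\Delta x\Delta s$ from primal-dual affine scaling, analyzed the resulting problem-independent iteration, and compared it experimentally with the true one. We use the same kind of reduction and control the dropped term. Its smallness is familiar from superlinear convergence theory ([12]). Lemma 4.7 adapts the standard invariant cone argument of hyperbolic dynamics.

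Section 2 describes the algorithm, and Section 3 defines $T_*$. Section 4 determines the limiting behavior of the iterates. Section 5 counts the iterations.

Our notation is as follows. Products and scalar functions of vectors are taken componentwise, $\mathbf e$ is the vector of ones, and $X=\mathrm{diag}(x)$. The sorted components of $w$ are $w_{[1]}\ge\dots\ge w_{[n]}$. Positive constants $c,C$ and the symbols $O,\Omega,\Theta,o$ depend only on $p,\theta,T$, and $o(1)$ refers to $n\to\infty$. We always assume $n\ge n_0(p,\theta,T)$. A subscript $P$, as in $c_P$ or $O_P$, allows further dependence on $(n,\kappa,M,q)$, but not on the starting point or the iteration.

## 2. Preliminaries

We first fix the class of problems and recall the algorithm.

**Definition 2.1** ([7]). For $\kappa\ge0$, $M$ is a *$P_*(\kappa)$ matrix* if $y^TMy\ge-4\kappa\sum_i\max\{y_i(My)_i,0\}$ for all $y\in R^n$.

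All problems below are assumed to be strictly feasible, that is, $\mathcal F^o=\{x>0:Mx+q>0\}$ is nonempty. By [7], (1) then has a solution and $S+XM$ is nonsingular on $\mathcal F^o$. Moreover, for each $\mu>0$ exactly one point of $\mathcal F^o$, the *$\mu$-center*, satisfies $xs=\mu\mathbf e$.

**Definition 2.2.** Problem (1) is *nondegenerate* if it has a solution with $x^*+s^*>0$ such that $M_{BB}$ is nonsingular, where $B=\{i:x_i^*>0\}$.

If a solution violates this condition, then $q$ lies in a proper subspace spanned by columns of $M$ and unit vectors. So for every $P_*(\kappa)$ matrix, almost every strictly feasible $q$ gives a nondegenerate problem.

Let $0\le p<1$ and put

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+e^{\frac1t-1}-1,\qquad w=\frac{xs}\mu,\qquad v=\sqrt w,$$

$$\Psi=\Psi(v)=\sum_i\psi(v_i),\qquad r=\|\nabla\Psi(v)\|.$$

The search direction solves

$$(S+XM)\Delta x=-\mu v\nabla\Psi(v),\qquad\Delta s=M\Delta x.\tag{3}$$

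The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-\nabla\Psi(v)$. Define $H$ on $[0,\infty)$ by $H(-\psi'(t))=\psi''(t)$ for $0<t\le1$. The default step size of [6, (17)] is

$$\tilde\alpha=\frac1{(1+2\kappa)H(ar)},\qquad a=1+\frac1{\sqrt{1+2\kappa}}.\tag{4}$$

**Algorithm**

```
Input: τ = Tn; 0 < θ < 1; ε > 0; μ_0 > 0;
       a strictly feasible x^0 with Ψ ≤ τ (an admissible start).
x := x^0; μ := μ_0;
while nμ ≥ ε do
    μ := (1 − θ)μ;                      (update)
    while Ψ > τ do
        solve (3); x := x + αΔx;        (inner iteration)
```

Except in Theorem 5.2 we take $\alpha=\tilde\alpha$. An update multiplies $v$ by $\beta=(1-\theta)^{-1/2}$.

A *run* is the infinite sequence obtained by ignoring the test $n\mu\ge\varepsilon$. We write $N_k$ for the number of inner iterations in the $k$-th outer iteration, and $w^k,v^k,\mu_k$ for the values at its end.

**Lemma 2.3** (Lemmas 4.1 and 4.10 and Theorem 4.8 in [6]).

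(i) $\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)r^2$.

(ii) *If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le Cn$.*

(iii) *A default step reduces $\Psi$ by at least $\tilde\alpha r^2/4$.*

Thus every inner iteration starts in the compact set $\{\tau\le\Psi\le Cn\}$. It has $\tilde\alpha\ge c_P$ and reduces $\Psi$ by at least $c_P$. In particular $N_k\le C_P$.

## 3. The kernel function and its properties

We have

$$\psi'(t)=t^p-\frac{e^{\frac1t-1}}{t^2},\qquad\psi''(t)=pt^{p-1}+\frac{1+2t}{t^4}e^{\frac1t-1}.$$

By [6, Lemma 3.1], $\psi'''<0$ and $t\psi''+\psi'>0$ on $(0,\infty)$, and $\psi'\psi'''<2(\psi'')^2$ on $(0,1]$. Put

$$h(u)=\sqrt u\,\psi'(\sqrt u),\qquad\phi_\alpha(u)=u-\alpha h(u),\qquad\chi(y)=\frac{yH'(y)}{H(y)}.$$

The first lemma collects what we need about these functions.

**Lemma 3.1.**

(i) *$h$ is increasing and strictly concave, $h(1)=0$, $h'(1)=\frac{3+p}2$, and $h'(u)\to0$ as $u\to\infty$.*

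(ii) *$H$ is analytic and increasing, $H(y)\ge3\max\{1,y\}$, and $0\le\chi<2$. As $y\to\infty$, $H(y)\sim y(\log y)^2$ and $\chi(y)=1+O(1/\log y)$.*

(iii) *Let $\underline t\le1$ solve $-\psi'(\underline t)=r$. Then $v\ge\underline t\,\mathbf e$ and $\tilde\alpha\le\frac1{3r}$. For $t\ge\underline t$ we have $\tilde\alpha\psi''(t)\le1$ and $\tilde\alpha h'(t^2)\le\frac12$. The default step stays in $\mathcal F^o$.*

*Proof.* (i): We have $2h'(t^2)=\psi''(t)+\psi'(t)/t=(p+1)t^{p-1}+(1+t)t^{-4}e^{\frac1t-1}$.

(ii): For $t\le1$ we have $\psi''(t)\ge3t^{-2}e^{\frac1t-1}\ge3\max\{1,-\psi'(t)\}$ and $\chi(-\psi')=\psi'\psi'''/(\psi'')^2$. As $t\to0$, $|\psi^{(j)}(t)|=(1+O(t))t^{-2j}e^{\frac1t-1}$ for $j=1,2,3$. In particular $\log(-\psi'(t))\sim1/t$.

(iii): Use $|\psi'(v_i)|\le r$, $(1+2\kappa)\tilde\alpha\le1/\psi''(\underline t)$ and $2h'(\underline t^2)\le\psi''(\underline t)$. By Lemma 2.3 (i), $\tilde\alpha\|d_x\|$ and $\tilde\alpha\|d_s\|$ are at most $r/\psi''(\underline t)<\underline t$. □

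The critical threshold is determined by the function

$$\Lambda(t)=\frac{\beta\psi'(t)}{\psi'(\beta t)},\qquad t\ge1.$$

**Lemma 3.2.** *The equation*

$$(1-\beta^{p-1})\,t^{p+2}=e^{\frac1t-1}-\beta^{-3}e^{\frac1{\beta t}-1}\tag{5}$$

*has a unique root $t_*>1$. We have $\Lambda<1$ on $[1,t_*)$, and $\inf_{t\ge b}\Lambda(t)>1$ for every $b>t_*$.*

*Proof.* The sign of $\Lambda(t)-1$ is the sign of the left side of (5) minus the right side. The left side increases in $t$ and the right side decreases. Finally, $\Lambda(1)=0$ and $\Lambda(t)\to\beta^{1-p}>1$ as $t\to\infty$. □

We define

$$T_*=T_*(p,\theta)=\psi(t_*).$$

To compare two coordinates we use $Q(z,u)=(z-u)/h(u)$ for $z,u>1$. The next lemma shows that $\phi_\alpha$ cannot reduce this gap.

**Lemma 3.3.** *$Q(z,u)$ is decreasing in $u$, and $Q(\beta^2z,\beta^2u)=\Lambda(\sqrt u)\,Q(z,u)$. If $z\ge u$, $\alpha\ge0$ and $\phi_\alpha(u)>1$, then*

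$$Q(\phi_\alpha(z),\phi_\alpha(u))\ge Q(z,u).$$

*Proof.* By concavity $h(u)+(z-u)h'(u)\ge h(z)>0$, so $\partial Q/\partial u<0$. The identity follows from the definitions. Concavity also gives

$$\phi_\alpha(z)-\phi_\alpha(u)\ge(1-\alpha h'(u))(z-u),\qquad0<h(\phi_\alpha(u))\le(1-\alpha h'(u))h(u).$$

Dividing these proves the inequality. □

## 4. The iterates and their properties

In this section (1) is nondegenerate and $T>T_*$. We fix $b,b',\lambda$, depending only on $p,\theta,T$, such that

$$t_*<b<b',\qquad\psi(b')<T,\qquad1<\lambda<\inf_{t\ge b}\Lambda(t).$$

Nondegeneracy implies that $G=(S^*+X^*M)^{-1}$ exists. We begin by writing a step in terms of $w$.

**Lemma 4.1.** *Let $\mathcal K\subset R^n_{++}$ be compact. For $w\in\mathcal K$ and small $\mu$, a step of size $\alpha$ gives*

$$w^+=\phi_\alpha(w)+\alpha^2\mu E(w,\mu),\tag{6}$$

*where $E$ is analytic near $\mathcal K\times\{0\}$ and $E(w,0)=(Gh(w))(MGh(w))$.*

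*Proof.* For feasible $x$ we have $(x_i-x_i^*)(s_i-s_i^*)\le x_is_i$. Definition 2.1 with $y=x-x^*$ therefore gives $x^Ts^*+s^Tx^*\le(1+4\kappa)x^Ts$. Hence $s_i$ for $i\in B$ and $x_i$ for $i\notin B$ are $O_P(x^Ts)$. Since $M_{BB}$ is nonsingular, $x-x^*=O_P(x^Ts)$.

By the inverse function theorem, $x$ is an analytic function of $xs=\mu w$ near $0$. Now $\Delta x=-\mu(S+XM)^{-1}h(w)$ and $x^+s^+=xs-\alpha\mu h(w)+\alpha^2\Delta x\Delta s$. □

By Lemma 3.1 (iii), $\phi_{\tilde\alpha}$ has slope in $[\frac12,1]$ on an interval containing $1$ and all $w_i$. Sorting is nonexpansive in the maximum norm, so

$$w^+_{[i]}=\phi_{\tilde\alpha}(w_{[i]})+O_P(\mu).\tag{7}$$

**Lemma 4.2.** *There are $k_P$ and $\mu_P>0$ with the following property. If $k\ge k_P$ and $\mu_k\le\mu_P$, then $w^k$ and all later iterates satisfy*

$$w\ge(1+c_P)\mathbf e,\qquad r\le C\sqrt n,\qquad\Psi\ge\tau-C\sqrt n,\qquad v_{[1]}\ge b'.\tag{8}$$

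*Proof.* Let $\bar N=C_P$ bound all $N_k$, and let $u$ be the value of $w_{[n]}$ just after an update. By (7), throughout that outer iteration

$$w_{[n]}\ge\min\{u,\ 1+2^{-\bar N}(u-1)\}-C_P\mu.$$

We always have $w_{[n]}\ge c_P$, and each update multiplies it by $\beta^2$. For small $\mu$, boundedly many outer iterations therefore give $w_{[n]}\ge1/\beta$. The first inequality holds from the next update on.

For $w\ge\mathbf e$ we have $r^2\le\sum v_i^{2p}\le C(n+\Psi)\le Cn$. Also $v_i-v_i^+\le\tilde\alpha\psi'(v_i)+O_P(\mu)$. By convexity, a step lowers $\Psi$ by at most $\tilde\alpha r^2+O_P(\mu)\le C\sqrt n$. Updates now increase $\Psi$, and $\Psi$ exceeds $\tau$ within $C$ updates. From then on the third inequality holds. The fourth follows from $n\psi(v_{[1]})\ge\Psi$. □

We call such indices $k$ *late*, and we decrease $\mu_P$ when necessary. The next lemma shows that a gap larger than the error term never closes.

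**Lemma 4.3.** *There is $K_P$ with the following property. If $w^k_{[1]}-w^k_{[i]}>K_P\mu_k$ for some late $k$, then $\liminf_k(w^k_{[1]}-w^k_{[i]})>0$, and $v^k_{[i]}\le b$ for infinitely many $k$.*

*Proof.* Let $Q_k=Q(w^k_{[1]},w^k_{[i]})$. Its denominator lies in $[c_P,C_P]$.

If $v^k_{[i]}>b$, then Lemma 3.3 and (7) give $Q_{k+1}\ge\lambda Q_k-C_P\mu_k$. If $v^k_{[i]}\le b$, then just after the update $Q\ge\beta^2(b'^2-b^2)/h(\beta^2b^2)$, and so $Q_{k+1}\ge c$.

Suppose that $Q_k\ge2C_P\mu_k/(\lambda-1)$. Then $Q_{k+1}\ge\min\{\frac{1+\lambda}2Q_k,c\}$, and for small $\mu_P$ the supposition holds again at $k+1$. Hence eventually $Q_k\ge c$. Since $Q_k$ is bounded, the second case occurs infinitely often. □

It follows that the coordinates split into at most two groups.

**Lemma 4.4.** *Given a run, let $m$ be the largest index such that $w^k_{[1]}-w^k_{[m]}\le K_P\mu_k$ for all late $k$. Then the index set $I$ of the $m$ largest coordinates is eventually constant. If $m<n$, then $w^k_{[m+1]}-w^k_{[n]}\to0$, and $v^k_{[m+1]}\le b$ infinitely often.*

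*Proof.* Let $m<n$ and apply Lemma 4.3 with $i=m+1$. By (7), the gap $w_{[m]}-w_{[m+1]}$ is eventually bounded away from zero at all iterates. So $I$ stops changing.

The ratio $R=(w_{[m+1]}-w_{[n]})/(w_{[1]}-w_{[m+1]})$ is unchanged by updates. Since $h$ is strictly concave and $\tilde\alpha\ge c_P$, the mean slope of $\phi_{\tilde\alpha}$ on $[w_{[m+1]},w_{[1]}]$ exceeds its slopes on $[w_{[n]},w_{[m+1]}]$ by an amount bounded away from zero. Thus an inner iteration gives $R^+\le(1-\gamma)R$ for a fixed $\gamma>0$, up to an error that tends to $0$. There are infinitely many inner iterations, so $R\to0$. □

We call $I$ the *leading set* of the run. A small leading set takes up almost all of $\Psi$.

**Lemma 4.5.** *Let $m\le n/\log n$ and $V=((p+1)\tau/m)^{\frac1{p+1}}$. For all sufficiently large $k$,*

$$v_i^k=(1+o(1))V\quad(i\in I),\qquad w_j^k-1\le Ce^{-cV^{1-p}}\quad(j\notin I).\tag{9}$$

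*Proof.* Note that $V\to\infty$ with $n$. The errors in (7) add up to $O_P(\mu_k)$ in an outer iteration. We take $k$ so large that they are negligible in the estimates below, and omit them.

Put $z=v_{[1]}$ and $y=w_{[m+1]}$, and let $\sigma_k$ be the sum of the step sizes in the $k$-th outer iteration. A step gives $z^+\ge z(1-\tilde\alpha z^{p-1})$, hence $(z^+)^{1-p}\ge z^{1-p}-\tilde\alpha$. If $y\le C$, it also gives $y^+-1\le(1-c\tilde\alpha)(y-1)$. Therefore

$$z_k^{1-p}\ge(\beta z_{k-1})^{1-p}-\sigma_k,\qquad y_k-1\le Ce^{-c\sigma_k}\ \text{ if }y_{k-1}\le C.\tag{10}$$

Since $m\psi(z_k)\le\tau$, we always have $z_k\le(1+o(1))V$.

Start from a $k$ with $y_k\le b^2$. By (8), $m\psi(z_k)\ge\tau-C\sqrt n-n\psi(b)\ge cn$, so $z_k\ge cV$. By (10), each following outer iteration with $\sigma\le V^{(1-p)/2}$ multiplies $z$ by at least $\beta-o(1)$. So one of the next $C$ outer iterations has $\sigma>V^{(1-p)/2}$. Until then $y\le C$, and at its end $y=1+o(1)$.

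Whenever $y_k=1+o(1)$, (8) gives $z_k=(1+o(1))V$. Then (10) forces $\sigma_{k+1}\ge cV^{1-p}$, and hence $y_{k+1}-1\le Ce^{-cV^{1-p}}$. The lemma follows by induction. □

We now show that $|I|=1$ for almost every start. The difficulty is that $N_k$ depends discontinuously on the start. We first bound how fast two runs with the same numbers $N_k$ can separate.

Let $F_{N,\mu}(w)$ be the result of one update and $N$ default steps from $(w,\mu)$. By (6), this is also defined for $\mu=0$. Fix $I$, put $I_1=I$, and let $I_2$ be its complement. Let $\mathcal C$ be the closure of the set of accumulation points of $(w^k,N_{k+1})$, taken over all runs with leading set $I$. This set is compact.

For $(w,N)\in\mathcal C$, the vectors $w$ and $F_{j,0}(w)$, $0\le j\le N$, are constant on each $I_l$ and satisfy (8). If $m\le n/\log n$, then $w$ and $F_{N,0}(w)$ also satisfy (9).

For $w>\mathbf e$ and $\xi\in R^n$ put

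$$r_l=\Big(\sum_{i\in I_l}\psi'(v_i)^2\Big)^{1/2},\qquad\eta_l=\max_{i\in I_l}\frac{|\xi_i|}{h(w_i)},$$

$$\|\xi\|_w=\begin{cases}r_1\eta_1+r_2\eta_2,&m>n/\log n,\\ \max\{\eta_1,\eta_2\},&m\le n/\log n.\end{cases}$$

Terms with $l=2$ are omitted if $I_2$ is empty.

**Lemma 4.6.** *Let $\theta\ge\frac12$ and $(w,N)\in\mathcal C$. Then*

$$\|DF_{N,0}(w)\xi\|_{F_{N,0}(w)}\le(1+o(1))\beta^2\|\xi\|_w.$$

*Proof.* Consider one of the $N$ steps. Let $t_l$ be the value of $v$ on $I_l$, and write $u_l=t_l^2$, $\alpha=\tilde\alpha$, $\chi=\chi(ar)$ and $\Delta_l=r_l-r_l^+$. The difference $t_l-t_l^+$ lies between $\frac\alpha2\psi'(t_l)$ and $\alpha\psi'(t_l)$. Hence

$$\tfrac\alpha2\psi''(t_l)r_l\le\Delta_l\le\min\{1,4\alpha\}r_l.\tag{11}$$

Differentiating $r^2$ along the current tangent vector $\xi$ gives $r|dr|\le\frac12\sum_l\psi''(t_l)r_l^2\eta_l$. So

$$|d\alpha|=\alpha\chi\frac{|dr|}r\le\chi\sum_l\frac{r_l\Delta_l}{r^2}\eta_l.$$

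We have $\xi_i^+=(1-\alpha h'(w_i))\xi_i-h(w_i)\,d\alpha$. By concavity $h(u_l^+)\ge(1-\alpha h'(u_l^+))h(u_l)$, and $\alpha h'(u_l^+)\le\min\{\frac12,2\alpha\}$. It follows that

$$\eta_l^+\le(1+\omega)\eta_l+\pi_1\eta_1+\pi_2\eta_2,\tag{12}$$

where

$$\omega=2\alpha\sum_l\big(h'(u_l^+)-h'(u_l)\big),\qquad\pi_l=(1+4\alpha)\chi\frac{r_l\Delta_l}{r^2}.$$

The sum of $\omega$ over the $N$ steps is $o(1)$. Indeed, if $m>n/\log n$, then $r\ge c\sqrt m$ and so $\alpha=o(1)$. Otherwise $h'(u_1)=o(1)$ by (9). In that case $\alpha=o(1)$ as long as $\psi'(t_2)\ge n^{-1/4}$, and afterwards $h'(u_2)$ varies by only $o(1)$.

Mark the values just after the update by a prime and the final values by a bar. By (12) and induction,

$$\bar\eta_l\le(1+o(1))(\eta_l'+\bar\zeta),$$

where $\zeta$ starts at $0$ and $\zeta^+=(1+\pi_1+\pi_2)\zeta+\pi_1\eta_1'+\pi_2\eta_2'$.

By (11), $2r_l\Delta_l\le(1+4\alpha)(r_l^2-(r_l^+)^2)$. Hence $\pi_1+\pi_2\le(1+C\alpha)\chi\log(r/r^+)$. Moreover,

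$$\sum_{\rm steps}\alpha\log\frac r{r^+}\le\frac13\sum_{\rm steps}\Big(\frac1{r^+}-\frac1r\Big)\le\frac1{3\bar r}.$$

So if $\chi\le\chi_0$ in all steps, then

$$\bar\zeta\le e^{C/\bar r}\chi_0\sum_l\eta_l'\sum_{\rm steps}\Big(\frac r{\bar r}\Big)^{\chi_0}\frac{r_l\Delta_l}{r^2}.\tag{13}$$

*Case $m>n/\log n$.* Here $c\sqrt{n/\log n}\le\bar r\le r\le C\sqrt n$, and we may take $\chi_0=1+O(1/\log n)$. Then (13) gives $\bar r\bar\zeta\le(1+o(1))\sum_l\eta_l'(r_l'-\bar r_l)$. Since $\bar r_1+\bar r_2\le\sqrt2\,\bar r$, we obtain

$$\sum_l\bar r_l\bar\eta_l\le(\sqrt2+o(1))\sum_lr_l'\eta_l'.$$

The update multiplies each $r_l\eta_l$ by $\beta$. Finally $\sqrt2\beta\le\beta^2$, because $\theta\ge\frac12$.

*Case $m\le n/\log n$.* With $\chi_0=2$, (13) gives

$$\bar\zeta\le e^{C/\bar r}\sum_l\eta_l'\,\frac{r_l'^2-\bar r_l^2}{\bar r^2}.$$

The update multiplies $\eta_l$ by $\Lambda(t_l)$. By (9),

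$$\eta_1'\le(\beta^{1-p}+o(1))\|\xi\|_w,\qquad\eta_2'\le Ce^{-cV^{1-p}}\|\xi\|_w.$$

Also $\bar r\ge\bar r_1=(1+o(1))\sqrt m\,V^p$ and $r_1'/\bar r_1=\beta^p+o(1)$.

Since $(r_2'/\bar r)^2\le Cn/m\le CV^2$, the term $l=2$ is $o(1)\|\xi\|_w$. The term $l=1$ is at most $(\beta^{2p}-1+o(1))\eta_1'$. Here we use that $e^{C/\bar r}\to1$ if $p>0$, and that $e^{C/\bar r}$ is bounded if $p=0$. Hence $\bar\eta_l\le(\beta^{1+p}+o(1))\|\xi\|_w$. □

**Lemma 4.7.** *Let $\theta\ge\frac12$ and $\mu_0>0$. The admissible starts $x^0$ with $|I|\ge2$ form a set of Lebesgue measure zero.*

*Proof.* Fix $I$ and distinct $i,j\in I$, and write $Q(w)=Q(w_i,w_j)$. By Lemma 4.4, every run with leading set $I$ eventually satisfies $|Q(w^k)|\le K'_P\mu_k$.

Near $\mathcal C$ and $\mu=0$, the map $F_{N,\mu}(w)$ is analytic in $(w,\mu)$, and $F_{N,0}$ preserves the hyperplane $w_i=w_j$. Hence

$$Q(F_{N,\mu}(w))=L_N(w)Q(w)+\mu R_N(w,\mu)$$

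with analytic $L_N$ and $R_N$. Letting $w_i\downarrow w_j$ in Lemma 3.3 gives $L_N(w)\ge\Lambda(v_j)>\lambda$ on $\mathcal C$.

For two points put $Y=|Q(\hat w)-Q(w)|$ and $Z=\|\hat w-w\|_w$. By Lemma 4.6 and compactness, there is $\nu\in(0,1)$, depending on the problem, with the following property. Suppose that $(w,N)$ is within $\nu$ of $\mathcal C$, $\|\hat w-w\|\le\nu$, $\mu\le\nu$ and $|Q(\hat w)|\le K'_P\mu$. Then the images under $F_{N,\mu}$ satisfy

$$Z^+\le\sqrt\lambda\,\beta^2Z,\qquad Y^+\ge\lambda Y-C_P\mu Z.\tag{14}$$

If the inner loop for $w$ stops after $N$ steps, then $\Psi\le\tau+C_P\nu$ at $F_{N,\mu}(\hat w)$. Each step lowers $\Psi$ by at least $c_P$. So, for small $\nu$, the loop for $\hat w$ stops after at most $N+1$ steps.

For small $\bar\mu$, let $\mathcal B(\bar\mu)$ be the Borel set of those $w$ whose run from $(w,\bar\mu)$ satisfies, for all $k\ge0$,

$$\mathrm{dist}\big((w^k,N_{k+1}),\mathcal C\big)\le\nu,\qquad|Q(w^k)|\le K'_P\beta^{-2k}\bar\mu.$$

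Take $w,\hat w\in\mathcal B(\bar\mu)$ that differ only in coordinate $i$ and have the same $N_1,\dots,N_k$. We claim that

$$Y_l\ge c_P\beta^{-2l}Z_l,\qquad Y_l\ge\lambda^{l/2}Y_0\qquad(0\le l\le k).\tag{15}$$

This holds for $l=0$. If it holds for $l$, then $Y_l\le2K'_P\beta^{-2l}\bar\mu$ gives $Z_l=O_P(\bar\mu)$. So the two points are within $\nu$ of each other. For $l<k$, (14) therefore applies, and its error term is $O_P(\bar\mu)Y_l$. For small $\bar\mu$ we get $Y_{l+1}\ge\sqrt\lambda\,Y_l$. Together with the bound on $Z^+$, this proves (15) for $l+1$.

Now fix a line parallel to the $i$-th axis, and classify its points in $\mathcal B(\bar\mu)$ by $(N_1,\dots,N_k)$. Two points of one class are within $\nu$ after $k$ outer iterations. So $N_{k+1}$ takes at most two values on the class, and by induction there are at most $2^k$ classes.

By (15), each class has diameter at most $C_P\lambda^{-k/2}\beta^{-2k}$. Since $\beta^2\ge2$, the sum of the diameters tends to $0$. By Fubini's theorem, $\mathcal B(\bar\mu)$ is a null set.

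Every run with leading set $I$ has $w^k\in\mathcal B(\mu_k)$ for all large $k$. It remains to pull these null sets back to $x^0$. The map $x\mapsto xs/\mu$ has a nonsingular Jacobian. The map $x\mapsto x+\tilde\alpha\Delta x$ is analytic on $\mathcal F^o$ minus the $\mu$-center, which is a connected set.

Near the center, $\nabla\tilde\alpha$ is bounded, $\Delta x\to0$ and $D(\Delta x)\to-h'(1)\,\mathrm{Id}$. So the Jacobian of the step tends to $\big(1-\frac1{2(1+2\kappa)}\big)\mathrm{Id}$. By analyticity it is nonsingular almost everywhere.

Under both maps, preimages of null sets are therefore null. There are only countably many finite sequences $(N_1,\dots,N_k)$ and finitely many sets $I$. This proves the lemma. □

Starting exactly on the central path need not help, because the term $E$ can break the tie.

**Lemma 4.8.** *Suppose that $g^*=(G\mathbf e)(MG\mathbf e)$ has a unique largest entry. For every $\theta\in(0,1)$ and all sufficiently small $\mu_0$, the run from the $\mu_0$-center has $|I|=1$.*

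*Proof.* Let $g_1^*$ be the largest entry. Fix a large $k$ and let $\mu_0\to0$. During the first $k$ outer iterations, all differences $w_i-w_j$ tend to $0$. The first inner iteration occurs within $C$ updates, and the proof of Lemma 4.2 gives (8) from then on.

So from then on, for small $\mu_0$, we have $v>b\mathbf e$. By Lemma 4.1 we also have $E_1-E_i\ge c_P$ for $i\ne1$.

The first inner iteration makes $Q(w_1,w_i)\ge c_P\mu_0$. Each later one gives

$$w_1^+-w_i^+\ge\phi_{\tilde\alpha}(w_1)-\phi_{\tilde\alpha}(w_i),\qquad h(w_i^+)=(1+O_P(\mu))\,h(\phi_{\tilde\alpha}(w_i)).$$

By Lemma 3.3, it multiplies $Q$ by at least $1-C_P\mu$, and updates increase $Q$. Hence $w_1^k-w_i^k\ge c_P\mu_0=c_P\beta^{2k}\mu_k$, with $c_P$ independent of $k$. Choose $k\ge k_P$ with $c_P\beta^{2k}>K_P$. Then $m=1$ in Lemma 4.4. □

The hypothesis holds, for example, for $M=\mathrm{diag}(1,0,\dots,0)$ and $q=\mathbf e$.

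## 5. Complexity analysis

We first show that the condition $T>T_*$ cannot be replaced by a smaller threshold. The starts in the next theorem form a set of positive measure.

**Theorem 5.1.** *Let $0\le p<1$, $0<\theta<1$, $0<T<T_*$ and $n\ge n_0$. There is $c_0=c_0(p,\theta,T)>0$ with the following property. For every strictly feasible $P_*(\kappa)$ LCP and every admissible start with $\|v^0-\mathbf e\|_\infty\le c_0$, the default step size gives*

$$N_k=O\big((1+2\kappa)\sqrt n(\log n)^2\big)\quad\text{for all }k.$$

*Proof.* Let $f(t)=t-\frac{\tilde\alpha}2\psi'(t)$. This function fixes $1$ and is increasing on $[\underline t,\infty)$. We have $(v_i^+)^2=f(v_i)^2-\frac{\tilde\alpha^2}4[d_x-d_s]_i^2$ and $f(v_i)\ge\underline t$. So $v_i^+\le f(v_i)$, and Lemma 2.3 (i) gives

$$\sum_i(f(v_i)-v_i^+)\le\frac{\tilde\alpha^2(1+2\kappa)r^2}{2\underline t}\le\frac{\tilde\alpha r^2}{2\underline t\,\psi''(\underline t)}\le\frac{\tilde\alpha r}2.$$

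Let $z$ start at $\max\{1,v^0_{[1]}\}$. Replace it by $\beta z$ at each update and by $f(z)$ at each inner iteration. Then always $z\ge\max\{1,v_{[1]}\}$, and $U=\sum_i(z-v_i)$ satisfies

$$U^+\le\big(1-\tfrac{\tilde\alpha}2\psi''(z)\big)U+\tfrac{\tilde\alpha r}2.\tag{16}$$

Let $t_0>1$ solve $\psi(t_0)=T$. Fix $b_0\in(t_0,t_*)$ and a small constant $\gamma>0$. We claim that just after each update

$$z\le\beta b_0,\qquad U\le\gamma n\psi'(z).$$

For small $c_0$ this holds after the first update. Assume that it holds after some update.

In the following inner loop $v\le\beta b_0\mathbf e$, so $\psi(v_i)\le C\psi'(v_i)^2$ and $r\ge c\sqrt n$. Hence $\tilde\alpha=o(1)$, and Lemma 2.3 gives $\sum\tilde\alpha r\le C\sqrt n$. Since $\psi'(z^+)\ge(1-\frac{\tilde\alpha}2\psi''(z^+))\psi'(z)$, we have

$$1-\tfrac{\tilde\alpha}2\psi''(z)\le\frac{\psi'(z^+)}{\psi'(z)}\Big(1+\tilde\alpha\big(\psi''(z^+)-\psi''(z)\big)\Big).$$

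The differences of $\psi''$ add up to at most $4$. So by (16) the final values satisfy

$$\bar U\le(1+o(1))\gamma n\psi'(\bar z)+C\sqrt n.$$

By Jensen's inequality, the mean of the final $v_i$ is at most $t_0$. Hence $\bar z\le t_0+\bar U/n\le b_0$ for small $\gamma$. After the next update,

$$U/\psi'(z)\le(1+o(1))\Lambda(\bar z)\gamma n+C\sqrt n\le\gamma n$$

by Lemma 3.2. This proves the claim.

Thus $r\ge c\sqrt n$ in every inner iteration. By Lemmas 2.3 and 3.1, each one lowers $\Psi\le Cn$ by at least $c\sqrt n/((1+2\kappa)(\log n)^2)$. □

Next we show that a dominant coordinate appears under every damping rule, including exact line search on $(0,1]$. We put $N_k=\infty$ if the $k$-th outer iteration is never completed.

**Theorem 5.2.** *Let $0\le p<1$ and $0<\theta<1$. There is $T_1(p,\theta)$ such that the following holds for $T\ge T_1$ and $n\ge n_0$. For every nondegenerate, strictly feasible $P_*(\kappa)$ LCP there are $K$ and $\bar\mu>0$ such that, from every admissible start with*

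$$\mu_0\le\bar\mu,\qquad v^0\ge\tfrac12\mathbf e,\qquad w^0_{[1]}-w^0_{[2]}\ge K\mu_0,$$

*every choice of step sizes in $(0,1]$ gives*

$$\liminf_{k\to\infty}\frac{N_1+\dots+N_k}k\ge c\,n^{\frac{1-p}{1+p}}.$$

*Proof.* We may assume that all $N_k$ are finite. The function $\phi_1$ is positive and tends to $\infty$ at $0$ and at $\infty$. Choose $w_-\in(0,\frac14]$ with $\phi_1\ge2w_-$. Choose $W>\max\{t_*^2,\phi_1(w_-)\}$ such that $h(u)\le u/4$ for $u\ge W$. Put

$$T_1=1+\max\{\psi(t):w_-\le t^2\le8W\}.$$

Apply Lemma 4.1 with $\mathcal K=[w_-,Cn^2]^n$. The error in (6) is at most $C_P\alpha\mu$. Since $\phi_\alpha(u)=(1-\alpha)u+\alpha\phi_1(u)$, the bound $w\ge w_-\mathbf e$ is preserved along each step. In particular, each step is strictly feasible.

Let $z=w_{[1]}$ and $u=\max\{w_{[2]},2W\}$. An inner iteration occurs only if $z>8W$. As $\phi_\alpha$ is convex and $\phi_\alpha(w_-)\le W$, we get

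$$z^+=\phi_\alpha(z)+O_P(\alpha\mu),\qquad w_{[2]}^+\le\phi_\alpha(u)+C_P\alpha\mu.$$

In particular $z^+\le z-c\alpha$. So the iterates stay in $\mathcal K$, and the step sizes of one outer iteration add up to at most $C_P$.

At the first inner iteration, $Q=Q(z,u)\ge c_P\min\{K\mu_0,1\}$. While $Q>0$, it changes as follows.

(a) An update multiplies $Q$ by at least $\inf_{t^2\ge W}\Lambda(t)>1$, by Lemma 3.3.

(b) An inner iteration with $u\ge4W$ has $u^+\le\phi_\alpha(u)+C_P\alpha\mu$. So $Q^+\ge Q-C_P\alpha\mu$, by Lemma 3.3.

(c) An inner iteration with $u<4W$ has $\psi(\sqrt z)\ge\tau-n(T_1-1)\ge n$ and $u^+\le5W$. So $Q^+\ge cn^{\frac2{p+1}}$.

The losses in (b) total at most $C_P\mu_0$ over the whole run. For large $K$ and small $\bar\mu$, $Q$ therefore stays bounded away from $0$. Since $Q$ is bounded, (a) forces (c) to occur. From then on $z\ge h(2W)Q\ge cn^{\frac2{p+1}}$.

Each inner iteration now lowers $\log z$ by at most $Cz^{\frac{p-1}2}\le Cn^{-\frac{1-p}{1+p}}$. Each update raises $\log z$ by $2\log\beta$, and $z$ is bounded. The result follows. □

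We return to the default step size and count the inner iterations when one coordinate leads. Put

$$V=((p+1)\tau)^{\frac1{p+1}},\qquad N^*=2(\beta-1)(1+2\kappa)V^{1-p}H(aV^p).$$

By Lemma 3.1 (ii),

$$N^*=\begin{cases}(2+o(1))\,a(\beta-1)(1+2\kappa)\big(\tfrac p{p+1}\big)^2V(\log n)^2,&0<p<1,\\[2pt]2H(a)(\beta-1)(1+2\kappa)\,Tn,&p=0.\end{cases}$$

In both cases $N^*$ has exactly the order (2).

**Lemma 5.3.** *Under the assumptions of Section 4, a run with $|I|=1$ has $N_k=(1+o(1))N^*$ for all sufficiently large $k$.*

*Proof.* We again take $k$ so large that the errors $O_P(\mu_k)$ are negligible. By Lemma 4.5, the inner loop moves $z=v_{[1]}$ from $(1+o(1))\beta V$ down to $(1+o(1))V$. Let $g=\psi'(z)=(1+o(1))z^p$. One step lowers $z$ by

$$\frac{\tilde\alpha zg}{z+z^+}=(1+o(1))\frac g{2(1+2\kappa)H(ar)}.$$

We have $r\ge g$. Also $H(ag)/g=(1+o(1))H(aV^p)/V^p$, by Lemma 3.1 (ii) if $p>0$ and by continuity if $p=0$. So the decrease is at most $(1+o(1))(\beta-1)V/N^*$. This gives $N_k\ge(1-o(1))N^*$.

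Since $\chi<2$, this bound on the decrease is attained, up to a factor $1+o(1)$, whenever $r=(1+o(1))g$. As in (10), the other coordinates satisfy $w_j-1\le Ce^{-c\sigma}$, where $\sigma$ is the sum of the step sizes since the update. So $r=(1+o(1))g$ once $\sigma\ge C\log n$.

By (8), $\tilde\alpha\ge c/((1+2\kappa)\sqrt n(\log n)^2)$. Hence only $O((1+2\kappa)\sqrt n(\log n)^3)=o(N^*)$ steps occur before that. □

Lemmas 4.7, 4.8 and 5.3 now give the main result.

**Theorem 5.4.** *Let $0\le p<1$, $0<\theta<1$, $\tau=Tn$ with $T>T_*(p,\theta)$, and $n\ge n_0(p,\theta,T)$. Apply the algorithm with the default step size to any nondegenerate, strictly feasible $P_*(\kappa)$ LCP. Then*

$$N_k=(1+o(1))N^*\quad\text{for all sufficiently large }k$$

*in each of the following cases.*

(i) *$\theta\ge\frac12$, $\mu_0>0$ is arbitrary, and $x^0$ is any admissible start outside a set of Lebesgue measure zero.*

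(ii) *$(G\mathbf e)(MG\mathbf e)$ has a unique largest entry, $\mu_0$ is sufficiently small, and $x^0$ is the $\mu_0$-center.*

*In both cases, for all $\varepsilon$ below a bound depending on the problem and the start, the total number of inner iterations is*

$$(1+o(1))\frac{N^*}{\log\frac1{1-\theta}}\log\frac n\varepsilon=\Theta\Big((1+2\kappa)(1+p\log n)^2\,n^{\frac1{p+1}}\log\frac n\varepsilon\Big).$$

*Proof.* By Lemma 4.7 in case (i) and Lemma 4.8 in case (ii), $|I|=1$. Lemma 5.3 gives the estimate for $N_k$. The number of outer iterations differs from $\log\frac{n\mu_0}\varepsilon\big/\log\frac1{1-\theta}$ by at most one. The finitely many exceptional outer iterations are negligible as $\varepsilon\to0$. □

**Remark 5.5.** In the range of Theorem 5.4 (i), the bound (2) can be improved only by a constant factor. This remains true if one restricts to any class of nondegenerate problems, or draws the start from any distribution with a density. The displayed bound in [6, Theorem 4.14] omits the squared logarithm that appears in (22) and in the abstract of that paper. Theorem 5.4 shows that this factor is needed for $0<p<1$.

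**Remark 5.6.** The slow phase can begin early. Take $M=0$, $q=\mathbf e$, $\mu_0=1$ and $x^0=(1+\frac1n,1,\dots,1)^T$, so that $E=0$. At the first inner iteration $Q(w_1,w_2)\ge c/n$. While $v_2^k>b$, this quantity grows by a factor of at least $\lambda$ per outer iteration and stays below $Cn^2$. So the proofs of Lemmas 4.5 and 5.3 apply after $O(\log n)$ updates. For general problems we have not bounded this waiting time. We also leave open the case $T=T_*$, and part (i) of Theorem 5.4 for $\theta<\frac12$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Applied Algebra and Geometry **2** (2018), 140–178.

[2] Y.Q. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optimization **15** (2004), 101–128.

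[3] Y.Q. Bai, G. Lesaja, C. Roos, G.Q. Wang, and M. El Ghami, *A class of large-update and small-update primal-dual interior-point algorithms for linear optimization*, J. Optimization Theory and Applications **138** (2008), 341–359.

[4] H. Bruin, R. Fokkink, G. Gu, and C. Roos, *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization*, arXiv:1409.6108, 2014.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming **113** (2008), 1–14.

[6] M.-K. Kim and G.-M. Cho, *Complexity analysis of IPM for $P_*(\kappa)$ LCPs based on eligible kernel functions*, East Asian Mathematical Journal **25** (2009), 55–68.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science **538**, Springer, 1991.

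[8] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optimization **20** (2010), 3014–3039.

[9] I.M. Lifshitz and V.V. Slyozov, *The kinetics of precipitation from supersaturated solid solutions*, J. Physics and Chemistry of Solids **19** (1961), 35–50.

[10] H. Ma, L.A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[11] M.J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research **62** (1996), 233–252.

[12] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Mathematical Programming **62** (1993), 537–551.
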